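# Sharp Capacity Bounds for Sparse Discrimination with Independent Nonnegative Inputs

Claude

*Autonomous unpublished manuscript*

A perceptron with $N$ Gaussian inputs can fire for $q\sim N^\beta$ selected stimuli, $0<\beta<1$, while ignoring about $\exp(N/2q)$ others that it has never seen. We ask what becomes of this capacity when the inputs, like firing rates, are nonnegative and may have long tails. For independent inputs with any fixed, nonconstant common law on $[0,\infty)$, we compute the exponent $c$ in the capacity $\exp(cN/q)$ of a perceptron with inhibitory weights, and we prove that asymptotically $1/4\le c\le1$. Both constants are sharp, and no moments are required. For lognormal and power-law tails, excitatory weights do not improve the exponent, which is $1/4$ for finite variance and $\alpha^{\alpha/(1-\alpha)}$ for tail index $0<\alpha<2$. For stretched-exponential tails and weights of both signs, the exponent jumps from $1/4$ to $1/2$ at a critical value of $\beta$.

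---

Firing rates are far from Gaussian. They cannot be negative, and in many brain areas their distribution has a long, roughly lognormal upper tail [1]. Such tails are a hazard for a highly selective neuron, because one unusually active input can make it fire. Here we determine how much selectivity survives.

We use the model of Itskov and Abbott [2]. A neuron with input vector $u\in\mathbb R^N$ fires if $w\cdot u\ge\theta$. It must fire for $q$ selected stimuli, and it knows the other stimuli only through their distribution. For Gaussian inputs, its false-positive probability can be made $\exp[-(\frac12+o(1))N/q]$. It was suggested in [2] that other unimodal distributions should behave similarly, with different estimates. We show that nonnegativity alone guarantees at least half of the Gaussian exponent, whereas unimodality guarantees no exponential capacity at all.

The closest results for non-Gaussian inputs concern a single selected stimulus, for which the optimal false-positive probability is the half-space depth. Grechuk, Gorban, Mirkes, and Tyukin [3] recently proved that its mean is exponentially small in $N$ for every nonconstant nonnegative input law. For symmetric laws with exponential moments and regular tails, Pafis [4], building on [5], identified the typical exponent as the mean Cramér transform. We borrow the method of exponential tilting from this literature. Our problem differs in two ways. First, one hyperplane must serve a growing number of stimuli, and we seek sharp constants that hold for all input laws. Second, the optimal constant depends on the tail, even among laws with all moments finite. It is known that imposing signs on the weights halves the classical perceptron capacity [6]. We find that a lognormal tail halves the sparse exponent when no signs are imposed.

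Let the components of the selected stimuli $\xi^1,\dots,\xi^q$ and of a nonselected stimulus $u$ be independent copies of a nonconstant variable $X\ge0$, whose law does not depend on $N$. After a shift, its support starts at zero. We take $q\sim N^\beta$ with $0<\beta<1$. Given the $\xi^i$, let $p$ be the infimum of $P(w\cdot u\ge\theta)$ over all $w$ and real $\theta$ such that $w\cdot\xi^i\ge\theta$ for every $i$. Let $p_-\ge p$ be the same infimum over *inhibitory* weights, $w_j\le0$. A negative threshold represents a tonic drive.

Among $r$ nonselected stimuli, a false positive occurs with probability $1-(1-p)^r$. If $p=\exp[-(c+o(1))N/q]$, the average of this probability tends to 0 for $\ln r\le(c-\delta)N/q$ and to 1 for $\ln r\ge(c+\delta)N/q$, for any $\delta>0$. We therefore call $c$ the capacity exponent. Random $o(1)$ terms tend to zero in probability. Their rates, and constants denoted by $C$, may depend on the law of $X$.

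Our results are expressed through

$$g(s)=-\ln\langle e^{-sX}\rangle,\qquad J(y)=\sup_{s\ge0}\,[g(s)-sy],\qquad c_q=q\langle J(y_j)\rangle,\tag{1}$$

where $y_j=q^{-1}\sum_i\xi^i_j$ is the mean activity of input $j$ over the selected stimuli. We prove four statements.

(i) For every law of $X$ as above,

$$p_-=\exp\Big[-\big(c_q+o(1)\big)\frac Nq\Big],\qquad \frac14-o(1)\le c_q\le1 .\tag{2}$$

(ii) If $X$ has finite variance, then $c_q\to1/4$. If $P(X>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, then

$$c_q\to\alpha^{\alpha/(1-\alpha)},\tag{3}$$

with the value $1/e$ at $\alpha=1$. This limit tends to 1 as $\alpha\to0$, so neither bound in (2) can be improved.

(iii) Suppose that $\exp(-x^{o(1)})\le P(X>x)\le x^{-\epsilon}$ for large $x$ and some $\epsilon>0$, as holds for lognormal and power-law tails. Then (2) also holds with $p$ in place of $p_-$.

(iv) If $P(X>x)=\exp(-x^{\gamma+o(1)})$ with $0<\gamma<1$, the exponent of $p$ is $1/4$ for $\beta<\beta_c$ and $1/2$ for $\beta>\beta_c$, where

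$$\beta_c=\frac{2(1-\gamma)}{2-\gamma}.\tag{4}$$

The universal lower bound $1/4$ is the hardest part, and we leave it for last.

We begin with two estimates. The function $J$ is nonincreasing, and Chernoff's bound gives $P(y_j\le y)\le e^{-qJ(y)}$. Hence

$$P\big(qJ(y_j)>t\big)\le e^{-t},\tag{5}$$

which proves $c_q\le1$.

Next, tilt the law of $X$ by the density $e^{g(s)-sX}$. The tilted law has mean $g'(s)$, variance $-g''(s)$, and relative entropy $I(s)=g(s)-sg'(s)$, which increases from $I(0)=0$. Put $h(s)=\langle1-e^{-sX}\rangle$ and $D(s)=\langle\min(1,sX)^2\rangle$. As $s\to0$,

$$s^2+g(s)^2=O(D(s)),\qquad D(s)=O(I(s)),\tag{6}$$

and the first $O$ becomes $o$ if the variance is infinite. To see this, note that $g\sim h\le\sqrt D$ and that $D/s^2\to\langle X^2\rangle$. For infinite variance, use also $h\le sx+\sqrt{P(X>x)D}$ with $x$ large. Relative entropy dominates squared Hellinger distance, so $I(s)\ge\mathrm{Var}(e^{-sX/2})$. This variance is at least $D/C-h^2$, which settles the case of infinite variance. In the other case it is asymptotic to $s^2\mathrm{Var}(X)/4$.

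We now construct the perceptron. Fix a large $K$, and define $s_K\to0$ by $qI(s_K)=K$. Let $s_j$ maximize $g(s)-sy_j$ over $0\le s\le s_K$. The neuron applies a threshold to

$$\Lambda(u)=\sum_j\,[g(s_j)-s_ju_j].\tag{7}$$

Its weights $w_j=-s_j$ are inhibitory, and each depends only on the mean activity of its own input. For a nonselected stimulus $\langle e^{\Lambda(u)}\rangle=1$, so $P(\Lambda(u)\ge t)\le e^{-t}$.

We must check that all $q$ selected stimuli have large scores. For fixed $i$, the terms $V_j^i=g(s_j)-s_j\xi^i_j$ are independent across $j$. By the choice of $s_j$, we have $\sum_iV^i_j\ge\min(qJ(y_j),K)\ge0$. Symmetry and (5) then give $q\langle V_j^i\rangle\ge c_q-e^{-K}$.

The same inequality gives $V_j^1\ge-T$, where $T=\sup_s\sum_{i\ge2}[g(s)-s\xi_j^i]$. The variable $T$ is independent of $\xi^1_j$ and obeys (5). Thus

$$|V_j^1|\le g(s_K)+\min(T,s_K\xi_j^1)\le g(s_K)+(1+T)\min(1,s_K\xi^1_j).$$

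By (6), $\langle V^2e^{|V|/2}\rangle\le CK/q$. It follows that $\langle e^{-tV}\rangle\le\exp(-t\langle V\rangle+CKt^2/q)$ for $0\le t\le1/2$. Taking $t$ small shows that $\Lambda(\xi^i)$ falls $\delta N/q$ below its mean with probability exponentially small in $N/q$. A union bound over $i$ gives, with probability tending to 1,

$$p_-\le\exp[-(c_q-e^{-K}-\delta)N/q].\tag{8}$$

To show that no inhibitory perceptron does better, we prove that, with probability tending to 1 and simultaneously for all vectors $v\ge0$,

$$P(v\cdot u\le v\cdot y)\ge\exp[-(c_q+o(1))N/q].\tag{9}$$

This suffices because a perceptron that fires for every $\xi^i$ also fires for their mean $y$.

Let $s_j$ now be the maximizer without the cap. By (5), every $qJ(y_j)$ is at most $2\ln N$ with probability tending to 1. On this event the maximizers exist and tend to zero uniformly. Let $Q$ be the product law in which input $j$ is tilted by $s_j$. Its means $m_j=g'(s_j)$ satisfy $g'(1)\le m_j\le y_j$.

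Feige's inequality [7] states that a sum of independent nonnegative variables, each of mean at most 1, is less than its mean plus $\delta$ with probability at least $\min(\delta/(1+\delta),1/13)$. Scale $v\ne0$ and relabel the inputs so that $v_1m_1=\max_jv_jm_j=1$. Tilting favors small values, so $Q(u_1\le m_1/2)\ge P(X\le g'(1)/2)>0$. Applying Feige's inequality with $\delta=1/2$ to the other inputs bounds $Q(v\cdot u\le v\cdot y)$ below by a positive constant independent of $v$ and $N$.

Under $Q$, the log-likelihood ratio $\ln(dQ/dP)$ has mean $\sum_jI(s_j)=\sum_jJ(y_j)$. By (5) and Chebyshev's inequality, this is $(c_q+o(1))N/q$. Its variance is at most $C\sum_jD(s_j)=O(N/q)$. It therefore lies within $O(\sqrt{N/q})$ of its mean on at least half of the $Q$ measure of the event. Changing the measure back gives (9). Together with (8), this proves the formula for $p_-$.

We next evaluate $c_q$. By (5), it is enough to find the limiting law of $qJ(y_j)$. For finite variance, $g(s)=s\langle X\rangle-\frac12s^2\mathrm{Var}(X)+o(s^2)$. The central limit theorem then gives the limit $Z_-^2/2$, where $Z$ is standard normal and $Z_-=\max(-Z,0)$. Its mean is $1/4$.

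For a regularly varying tail, Karamata's theorems [8] show that $s^2\langle X^2e^{-sX}\rangle$ and $D(s)$ are asymptotic to positive multiples of $P(X>1/s)$. Since $(sg')^2\le g^2=o(D)$, the function $-g''$ is regularly varying at zero with index $\alpha-2$. Choose $a_q\to0$ with $-qa_q^2g''(a_q)=1$, and put

$$G_q(s)=q[g(a_qs)-a_qs\,g'(a_q)],\qquad W_q=qa_q[y_j-g'(a_q)].$$

Then $\langle e^{-sW_q}\rangle=e^{-G_q(s)}$ and $qJ(y_j)=\sup_s[G_q(s)-sW_q]$. Moreover, $G_q''\to-s^{\alpha-2}$ locally uniformly, $G_q'(1)=0$, and $G_q(1)=qI(a_q)\to1/\alpha$. Hence $G_q$ tends to $G(s)=(s^\alpha/\alpha-s)/(1-\alpha)$, or to $s-s\ln s$ if $\alpha=1$.

Convergence of Laplace transforms on an interval, to the transform of a probability law, implies convergence in law [9]. Thus $W_q$ tends to a totally skewed stable variable $W$. The $G_q$ are concave, so their Legendre transforms converge locally uniformly inside the support of $W$. The limit of $qJ(y_j)$ is therefore $\sup_s[G(s)-sW]$.

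For $\alpha=1$ this supremum is $e^{-W}$, with mean $e^{-G(1)}=1/e$. Otherwise, a shift and rescaling of $W$ reduce $G$ to $s^\alpha$ for $\alpha<1$ and to $-s^\alpha$ for $\alpha>1$. With $k=\alpha/|1-\alpha|$, the suprema and the standard stable moments [10] are

$$\begin{aligned}\alpha<1:&\quad(1-\alpha)(\alpha/W)^k,&\langle W^{-k}\rangle&=\frac{\Gamma(1+k/\alpha)}{\Gamma(1+k)}=\frac1{1-\alpha},\\ \alpha>1:&\quad(\alpha-1)(W_-/\alpha)^k,&\langle W_-^{k}\rangle&=\frac{\Gamma(1+k)}{\alpha\Gamma(1+k/\alpha)}=\frac1{\alpha-1}.\end{aligned}$$

Both cases give (3), which proves (ii).

We now allow excitation. Write $w=w^+-v$, where $w^+$ and $v$ are nonnegative and have disjoint supports. The neuron fires whenever $v\cdot u\le v\cdot y$ and $w^+\cdot u\ge w^+\cdot y$. These events are independent, and (9) bounds the first. The second occurs if the input with the largest positive weight exceeds $\sum_jy_j$. Under the assumptions of (iii), this sum is at most $N^C$ with probability tending to 1. The second event then has probability at least $\exp(-N^{o(1)})$, which proves (iii).

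Statement (iv) reflects the competition between one large term and many small ones, familiar from the work of Nagaev [11]. For its proof we standardize $X$ to zero mean and unit variance. Then $|y|^2=(1+o(1))N/q$ and $\max_j|y_j|\to0$.

With probability at least $3/4$, the excitatory inputs other than the strongest contribute at least $-2\sqrt N\max_jw^+_j$. In that case $w^+\cdot u\ge w^+\cdot y$ as soon as the strongest has activity above $\sum_j|y_j|+2\sqrt N=O(N/\sqrt q)$. This has probability at least $\exp(-N^{\gamma(1-\beta/2)+o(1)})$, which is $e^{-o(N/q)}$ for $\beta<\beta_c$. The exponent of $p$ is then $1/4$.

For $\beta>\beta_c$, let $w_j$ be $y_j$ clipped to $\pm K/\sqrt q$. For large $K$, the mean of $w\cdot\xi^i$ is at least $(1-\delta)N/q$. Its central moment of order $2m$ is $O((N/q)^m)$. Taking $m$ large shows that, with probability tending to 1, every selected stimulus exceeds the threshold $(1-2\delta)N/q$.

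Choose $\gamma'<\gamma$ so close to $\gamma$ that $L=(\sqrt q/K)^{1/(1-\gamma')}$ satisfies $L^{\gamma'}\gg N/q$. This is possible because $\beta>\beta_c$. The probability that some $u_j$ exceeds $L$ is then negligible on the scale $e^{-CN/q}$. On $X\le L$ we have $|w_jX|\le|X|^{\gamma'}$, so Taylor's formula and dominated convergence give

$$\langle e^{w_jX};X\le L\rangle\le1+\big(\tfrac12+o(1)\big)w_j^2$$

uniformly in $j$. Chernoff's bound now gives an exponent of at least $1/2-2\delta$.

For the reverse bound, take a bounded function $\chi(X)$ with $\langle\chi\rangle=0$, $\langle X\chi\rangle=1$, and $\langle\chi^2\rangle\le1+\delta$. Let $Q$ have density $\prod_j[1+y_j\chi(u_j)]$. Under $Q$, each nonzero sum $w\cdot(u-y)$ is centered and has uniformly bounded kurtosis. It is therefore positive with probability bounded away from zero. The log-likelihood ratio has mean at most $(1/2+\delta)N/q$ and variance $O(N/q)$. The change of measure used for (9) completes the proof of (iv).

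It remains to prove $c_q\ge1/4-o(1)$ for an arbitrary law of infinite variance, for which $qJ(y_j)$ need have no limit. We derive this from an inequality for Poisson sums. Let $\nu$ be a measure on $(0,\infty)$ of finite mass $\lambda$, and let $Y$ be the sum of the points of a Poisson process with intensity $\nu$. Put $f(s)=\int(1-e^{-sx})\nu(dx)$ and $U(y)=\sup_{s\ge0}[f(s)-sy]$. We claim that

$$\langle U(Y)\rangle\ge\frac14\int_0^{\pi\lambda/2}\tau e^{-\tau}d\tau .\tag{10}$$

To apply (10), let $\nu$ be $q$ times the law of $X$ restricted to $(0,\infty)$. Then $\lambda\to\infty$ and $f=qh\le qg$, so $qJ(y_j)\ge U(qy_j)$. The function $\min(U,K)$ is Lipschitz with the constant $s$ that solves $f(s)-sf'(s)=K$. Because $h-sh'=\langle1-(1+sX)e^{-sX}\rangle\ge D/C$, Eq. (6) gives $\sqrt q\,h(s)\to0$ at this $s$.

Now $Y$ is a sum of a Poisson number of copies of $X$, and that number differs from $q$ by at most $\sqrt q$ on average. Coupling the two sums gives $\langle1-e^{-s|Y-qy_j|}\rangle\le\sqrt q\,h(s)\to0$. Since $U(Y)$ also obeys (5), we obtain $c_q\ge\langle U(Y)\rangle-e^{-K}-o(1)$ for every $K$, as required.

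The proof of (10) has three steps. We smooth the jumps of $Y$, bound the average by integrals along curves in the complex plane, and estimate each of these integrals one jump size at a time. We may assume that $\nu$ has compact support in $(0,\infty)$. Indeed, $0\le U\le\lambda$, and deleting mass $\delta$ changes $U$ by at most $\delta$ and changes $Y$ with probability at most $\delta$.

The first step is a comparison in the third-order convex ordering [12]. The function $U$ is convex and vanishes beyond $f'(0)$. Its derivative is concave, because $-U'$ is the inverse of the convex decreasing function $f'$, extended by zero. Hence $[U(y+xt)-U(y)]/t$ is concave in $t>0$. Let $\mu=\pi/2$ and $R=\sqrt{2/\pi}\,|Z|$, so that $\mu\langle R\rangle=\mu\langle R^2\rangle=1$. Jensen's inequality for the probability measure $\mu R\,dP$ gives

$$\mu\langle U(y+xR)-U(y)\rangle\le U(y+x)-U(y).\tag{11}$$

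Let $\tilde Y$ be the Poisson sum in which jumps $x$ are replaced by jumps $xR$ occurring at $\mu$ times the rate. Make this replacement for a growing fraction of $\nu$. The derivative of the mean of $U$ with respect to that fraction is an integral of the left side of (11) minus the right side. Therefore $\langle U(Y)\rangle\ge\langle U(\tilde Y)\rangle$. The Laplace transform of $\tilde Y$ is $e^{-F(z)}$, with the entire functions

$$F(z)=\int\psi(xz)\,\nu(dx),\qquad\psi(z)=\mu\langle1-e^{-zR}\rangle .$$

The second step is modeled on the steepest-descent representation of stable laws due to Zolotarev and Kanter [10,13]. In the quadrant $z=\rho e^{i\phi}$, $0\le\phi\le\pi/2$, define smooth real functions $A$ and $E$ by

$$F(z)=A(z)\,z+E(z),\qquad A=\mathrm{Im}F/\mathrm{Im}\,z .$$

We have $0\le A\le C/\rho$, where the lower bound holds because $R$ has a decreasing density. Also, $\partial_\rho E=-\mathrm{Im}F'/\sin\phi$. The bounded harmonic function $-\mathrm{Im}\,\psi'$ vanishes on the real axis and equals $te^{-t^2/\pi}$ at $z=it$, so it is positive in the quadrant. This positivity is the purpose of the smoothing. It implies that $E$ increases from 0 to $\mu\lambda$ along every ray. Each level $E=\tau$ in this range is thus a smooth curve $z_\tau(\phi)$.

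Fix $a>0$, let $v=(a-A)_+$, and consider the $C^1$ differential form

$$\omega=e^{-E}\,\mathrm{Im}\big[(e^{vz}-1-vz)\,dz/z^2\big].$$

Write $\eta=\mathrm{Im}(dz/z^2)=d(\sin\phi/\rho)$. Where $v>0$,

$$\omega=\mathrm{Im}\big[e^{az-F}dz/z^2\big]-e^{-E}\eta-e^{-E}v\,d\phi .\tag{12}$$

The first term is closed, and so is $\mathrm{Im}[(az-F)dz/z^2]=v\,d\phi-E\eta$. The latter fact says that $dv\wedge d\phi=dE\wedge\eta$. It follows that $d\omega=e^{-E}v\,dE\wedge d\phi$. This also holds where $v=0$, since both sides vanish there.

Apply Stokes's theorem to a quarter disk of large radius $\rho$. On the real axis, $\omega=0$. The imaginary axis is traversed downward, and on it $\omega=e^{-E}(1-\cos vt)\,dt/t^2$, so its contribution is nonpositive. On the arc, (12) applies. Its second term contributes $O(1/\rho)$, and its third is negative.

For the first term, reflect the arc in the real axis to obtain a semicircle. For $y\le0$, the integral of $e^{yz}/z^2$ over it is $O(1/\rho)$. For $y>0$, closing it to the left picks up the residue $y$ with the same error. Thus $\mathrm{Im}\int_{\rm arc}e^{yz}dz/z^2=\pi y_++O(1/\rho)$, uniformly in real $y$. Setting $y=a-\tilde Y$, averaging, and letting $\rho\to\infty$ gives $\int d\omega\le\pi\langle(a-\tilde Y)_+\rangle$. Since $U$ is a positive mixture of the functions $(a-y)_+$,

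$$\langle U(\tilde Y)\rangle\ge\frac1\pi\int_0^{\mu\lambda}d\tau\,e^{-\tau}\int_0^{\pi/2}U\big(A(z_\tau(\phi))\big)\,d\phi .\tag{13}$$

The third step is to show that the inner integral is at least $\pi\tau/4$. Define $\ell(z)=-\mathrm{Im}\int_z^\infty\psi(\zeta)\,d\zeta/\zeta^2$, and put

$$B(b)=\int_0^{\pi/2}(1-e^{-b\cos\phi})\,d\phi,\qquad M(n)=\int_0^{\pi/2}\sup_{\rho>0}\Big[\ell(\rho e^{i\phi})-\frac{n\sin\phi}{\rho}\Big]\sin\phi\,d\phi .$$

Call $n$ *admissible* for $b$ if

$$B(b)-bM(n)\ge\pi n/4 .\tag{14}$$

Because $M$ is convex, the admissible values form an interval. Below we exhibit a nondecreasing admissible function $n(b)$, rising from 0 to $\mu$, whose one-sided limits are also admissible. Given $0<\tau<\mu\lambda$, we can then choose $s>0$ and values $n_x$ admissible for $sx$ such that $\int n_x\,\nu(dx)=\tau$. To do so, increase $s$ until $\int n(sx)\,\nu(dx)$ reaches $\tau$, interpolating if it jumps.

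Along the curve $z_\tau$, the differential of $\int x\ell(xz)\,\nu(dx)$ is $\mathrm{Im}(F\,dz/z^2)=A\,d\phi+\tau\eta$. Integrating from the real axis gives

$$\int_0^\phi A\,d\phi'=\int x\Big[\ell(xz)-\frac{n_x\sin\phi}{x\rho}\Big]\nu(dx).$$

Multiplying by $\sin\phi$ and integrating by parts gives $\int_0^{\pi/2}A\cos\phi\,d\phi\le\int xM(n_x)\,\nu(dx)$. By definition, $U(A)\ge f(s\cos\phi)-sA\cos\phi$. Therefore

$$\int_0^{\pi/2}U(A)\,d\phi\ge\int\big[B(sx)-sxM(n_x)\big]\nu(dx)\ge\frac{\pi\tau}4,$$

and (10) follows from (13).

To construct $n(b)$, we use two bounds on $\ell$:

$$\ell(z)\le\mu\sin\phi/\rho,\qquad\ell(z)\le\arg(1+2e^{i\phi}/\rho).\tag{15}$$

For the first, take $\nu$ to be a unit mass at 1. Then $d\ell=A\,d\phi+E\eta$ with $0\le E\le\mu$, and we integrate along a ray from infinity.

Both sides of the second bound are bounded harmonic functions that vanish on the real axis, so it suffices to compare them at $z=it$. There the left side minus the right side is

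$$\int_t^\infty\Delta(x^2)\frac{dx}{x^2},\qquad\Delta(y)=\mu(1-e^{-y/\pi})-\frac{2y}{4+y}.$$

The derivative $\Delta'$ has the sign of the concave function $2\ln(1+y/4)-y/\pi$, which is first positive and then negative. Since $\Delta(0)=0$ and $\Delta(\infty)<0$, the same is true of $\Delta$. The integral tends to zero as $t\to0$, where both sides tend to $\pi/2$, and as $t\to\infty$. It is therefore nonpositive.

Now let $n=2t^2$ with $0<t<1$, and put $x=2/\rho$. The function $\arg(1+xe^{i\phi})-t^2x\sin\phi$ is maximized at $tx=\sqrt{1-t^2\sin^2\phi}-t\cos\phi$. The maximum vanishes at $\phi=0$, and its derivative in $\phi$ is $t^2x^2$. Integration by parts gives

$$\begin{aligned}M(2t^2)&\le1+\frac{t^2}3-2t\int_0^{\pi/2}\cos^2\phi\,\sqrt{1-t^2\sin^2\phi}\;d\phi\\&\le1-\frac{\pi t}2+\frac{t^2}3+\frac{\pi t^3}{16}+\Big(\frac{7\pi}{16}-\frac43\Big)t^5\equiv M_0(t).\end{aligned}$$

The second line holds because the first vanishes at $t=1$ and has nonnegative Taylor coefficients from order five on. Thus $2t^2$ is admissible for $b$ whenever

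$$\Phi(b,t)=B(b)-bM_0(t)-\pi t^2/2\ge0 .$$

For $b\le1/2$, take $t=b/2$. Taylor's formula gives $B(b)\ge b-\pi b^2/8+b^3/9-\pi b^4/128$, so $\Phi\ge b^3(1/36-\pi b/64-b^3/700)>0$.

For $1/2\le b\le7/2$, take $t$ constant on each of five intervals. Because $\Phi$ is concave in $b$, only the endpoints need to be checked. The values below follow from the power series of $B$ and are accurate to $10^{-5}$.

| Interval of $b$ | $t$ | $M_0(t)$ | $B$ at endpoints | $\Phi$ at endpoints |
|---|---|---|---|---|
| [0.5, 0.7] | 1/4 | 0.63124 | 0.41431, 0.54047 | 0.00051, 0.00042 |
| [0.7, 1.0] | 1/3 | 0.52088 | 0.54047, 0.69771 | 0.00132, 0.00230 |
| [1.0, 1.5] | 0.44 | 0.39079 | 0.69771, 0.89447 | 0.00282, 0.00419 |
| [1.5, 2.4] | 0.58 | 0.24208 | 0.89447, 1.11563 | 0.00294, 0.00623 |
| [2.4, 3.5] | 0.70 | 0.13803 | 1.11563, 1.26079 | 0.01466, 0.00798 |

For $b\ge7/2$, take $n=\mu$. The first bound in (15) gives $M(\mu)\le0$, and $B(b)>1.26>\pi^2/8$, so (14) holds. The resulting function $n(b)$ has all the required properties. This completes the proof of (10), and with it the proof of (i).

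The perceptron (7) also tolerates noise. Suppose, as in [2], that Gaussian noise of variance $\sigma^2$ is added to each component of a selected stimulus. Lowering the threshold by a further $\delta N/q$ costs $\delta$ in the false-positive exponent. Since $|w|^2\le Ns_K^2$, the false-negative probability is then at most

$$\exp\Big(-\frac{\delta^2}{2\sigma^2\,qs_K^2}\,\frac Nq\Big).$$

By (6), $qs_K^2$ is bounded, so both error probabilities are exponentially small in $N/q$. If the variance of $X$ is infinite, then $qs_K^2\to0$. The false-negative exponent then exceeds every constant, at an arbitrarily small cost in false positives.

These results have a simple interpretation. An excitatory synapse detects high activity, which a long-tailed input produces too often to be reliable evidence. An inhibitory synapse detects low activity, and no input can fall below zero. A false positive then requires many inputs to be quiet together. For finite variance, this uses only the half of the inputs that happen to be below average on the selected stimuli, which explains the value $1/4$. For very long tails, low activity is so informative that the capacity exceeds the Gaussian one. By (3), this happens for $\alpha<1/2$.

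Finally, the lower bound on the inputs cannot be replaced by unimodality. Let the inputs have a Student distribution with any fixed number of degrees of freedom. With probability tending to 1, the sums $\sum_j|\xi^1_j|$ and $\sum_j|u_j|$ are below some power $N^C$. Any perceptron that fires for $\xi^1$ then also fires for $u$ if the input with the largest $|w_j|$ is changed to a value beyond $2N^C$ of the appropriate sign. Such a value has polynomially small probability, so the capacity is at most polynomial in $N$. Replacing each input by its absolute value restores, by (2), a capacity of at least $\exp[(\frac14-o(1))N/q]$.

---

[1] G. Buzsáki and K. Mizuseki, Nat. Rev. Neurosci. **15**, 264 (2014).

[2] V. Itskov and L. F. Abbott, Phys. Rev. Lett. **101**, 018101 (2008).

[3] B. Grechuk, A. N. Gorban, E. Mirkes, and I. Y. Tyukin, arXiv:2612.31976.

[4] M. Pafis, arXiv:2303.02465.

[5] M. E. Dyer, Z. Füredi, and C. McDiarmid, Random Struct. Algorithms **3**, 91 (1992); D. Gatzouras and A. Giannopoulos, Israel J. Math. **169**, 125 (2009).

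[6] D. J. Amit, C. Campbell, and K. Y. M. Wong, J. Phys. A **22**, 4687 (1989).

[7] U. Feige, SIAM J. Comput. **35**, 964 (2006).

[8] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation* (Cambridge University Press, Cambridge, 1987).

[9] A. Mukherjea, M. Rao, and S. Suen, Stat. Probab. Lett. **76**, 1185 (2006).

[10] V. M. Zolotarev, *One-Dimensional Stable Distributions* (American Mathematical Society, Providence, 1986).

[11] A. V. Nagaev, Theory Probab. Appl. **14**, 51 (1969).

[12] M. Denuit, C. Lefèvre, and M. Shaked, Math. Inequal. Appl. **1**, 585 (1998).

[13] M. Kanter, Ann. Probab. **3**, 697 (1975).
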